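\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\B}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{At Least One Can Tell:\\ Verification Faster Than the Product Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let languages $K\subseteq L$ over a fixed alphabet be given by deterministic automata with at most $N$ states each, and fix the number $n$ of observing agents. Tripakis and Rudie decide their \emph{at least one can tell} condition in time $O(N^{2n+3})$. We decide it deterministically in time $O(N^{4n/3+c})$, where $c$ does not depend on $n$, and with one-sided error in randomized time $O(N^{4n/3+2}\log^{n+1}N)$. A deterministic variant suited to few agents takes time $O(N^{2n}\log N)$. For $n\ge2$ the problem is at least as hard as testing whether $n+1$ deterministic automata accept a common word, and it is PSPACE-complete when $n$ is part of the input.
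\end{abstract}

\section{Introduction}

When a system is watched by several agents that do not communicate, its designer needs to know in advance whether their partial views are good enough. Tripakis and Rudie~\cite{TR} formalized one such requirement, called \emph{at least one can tell} (OCT): whatever the plant does, some agent must be able to infer from its own observations whether the behavior was legal. They check OCT with a product of automata. If the plant and the specification are deterministic automata with at most $N$ states and there are $n$ agents, their test takes time $O(N^{2n+3})$. Each agent costs a factor $N^2$, because each agent may imagine an illegal behavior, and following that behavior takes a state of the plant together with a state of the specification.

In this paper we lower the cost of an agent from $N^2$ to $N^{4/3}$, for the same problem and the same inputs. For a fixed alphabet and fixed $n$, we give a deterministic algorithm with running time $O(N^{4n/3+c})$, where $c$ is an absolute constant, and a randomized algorithm with one-sided error and running time $O(N^{4n/3+2}\log^{n+1}N)$. We also obtain a deterministic bound of $O(N^{2n}\log N)$, which for two agents replaces $N^7$ by $N^4\log N$. The gain comes from the fact that legal behaviors are plant behaviors. This inclusion lets a few states of the product stand in for all the others, even when order $N^{2n+1}$ of them are reachable. Finally, we show that the cost of an agent cannot drop below $N$ unless the same happens for the intersection problem for deterministic automata.

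\section{Background}

We model discrete-event systems by regular languages, and we follow the notation of~\cite{TR} where possible.

\subsection{Preliminaries}

Let $\Sigma$ be a nonempty finite alphabet and let $\epsilon$ be the empty word. There are $n\ge1$ agents. Agent $i$ observes the letters in $\Sigma_i\subseteq\Sigma$, and the \emph{projection} $P_i:\Sigma^*\to\Sigma_i^*$ erases all other letters.

All deterministic finite automata (DFAs) are complete. We write $v\cdot w$ for the state reached from state $v$ on the word $w$. Throughout, $K\subseteq L\subseteq\Sigma^*$, where $L$ is the plant and $K$ is its legal part. The language $K$ is given by a DFA with state set $Q$, initial state $q^0$ and accepting set $F_K$. The language $L$ is given by a DFA with state set $R$, initial state $r^0$ and accepting set $F_L$. We take $Q$ and $R$ to be disjoint, and we put
\[
m=|Q|,\qquad p=|R|.
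\]

Running times refer to a unit-cost random access machine with words of logarithmic length. Unless we say otherwise, $n$ is fixed. The constants hidden in $O(\cdot)$ may depend on $n$.

\subsection{Previous work: at least one can tell (OCT)}

\begin{definition}[OCT~\cite{TR}]
Agent $i$ \emph{can tell} on $\rho\in L$ if the words $\rho'\in L$ with $P_i(\rho')=P_i(\rho)$ lie either all in $K$ or all in $L-K$. The \emph{OCT} condition holds if on every $\rho\in L$ some agent can tell.
\end{definition}

\begin{theorem}[{\cite[Theorem 6]{TR}}]
\label{thm_old}
Over a fixed alphabet, OCT can be decided in time $O(p^{n+2}\cdot m^{n+1})$.
\end{theorem}

A violation of OCT consists of a behavior and, for each agent, a behavior of the opposite kind that looks the same to that agent.

\begin{definition}[Witness]
A tuple of words $(\rho_0,\rho_1,\dots,\rho_n)$ is \emph{matching} if $P_i(\rho_0)=P_i(\rho_i)$ for $i=1,\dots,n$. A matching tuple is a \emph{positive witness} if $\rho_0\in K$ and $\rho_1,\dots,\rho_n\in L-K$. It is a \emph{negative witness} if $\rho_0\in L-K$ and $\rho_1,\dots,\rho_n\in K$.
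\end{definition}

Thus OCT fails if and only if there is a positive or a negative witness~\cite[Lemma 1]{TR}.

\section{The Structure of Counterexamples to OCT}

Positive witnesses are the expensive ones to look for, since they involve $n$ words of $L-K$. In this section we describe the structure that $K\subseteq L$ imposes on the automaton for $L-K$. We then use it to group the states of that automaton into a small number of overlapping blocks.

\subsection{The pair graph}

\begin{definition}[Pair Graph]
The \emph{pair graph} $G$ is the undirected bipartite graph with sides $Q$ and $R$ and edge set
\[
E=\{(q^0\cdot x,\ r^0\cdot x)\mid x\in\Sigma^*\}.
\]
We put $e^0=(q^0,r^0)$ and $(q,r)\cdot w=(q\cdot w,r\cdot w)$. For a word $w$, let
\[
Z(w)=\{(q,r)\in E\mid q\cdot w\notin F_K \text{ and } r\cdot w\in F_L\}.
\]
\end{definition}

The edges of $G$ are the reachable states of the usual product DFA for $L-K$, and they can be listed in time $O(|\Sigma|pm)$. The set $Z(w)$ consists of the states from which that DFA accepts $w$. In particular, for all $e\in E$ and all words $x,w$,
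\begin{equation}
\label{eq_Z}
w\in L-K\iff e^0\in Z(w),
\qquad\qquad
e\in Z(xw)\iff e\cdot x\in Z(w).
\end{equation}
A set of vertices is \emph{independent} if it contains no edge. An edge \emph{avoids} a set of vertices if neither endpoint belongs to the set. The next lemma is where we use $K\subseteq L$.

\begin{lemma}
\label{lem_graph}
For every word $w$:
\begin{enumerate}
\item[(i)] there is an independent set $I(w)$ of $G$ such that $Z(w)$ is the set of edges avoiding $I(w)$;
\item[(ii)] if $e\in Z(w)$, then every path in $G$ between the endpoints of $e$ contains an edge of $Z(w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give a vertex $v$ color $1$ if $v\cdot w\in F_K\cup F_L$, and color $0$ otherwise. No edge $(q,r)=e^0\cdot x$ has colors $(1,0)$, because that would put $xw$ in $K-L$. By definition, $Z(w)$ is the set of edges with colors $(0,1)$.

For (i), let $I(w)$ consist of the vertices of $Q$ with color $1$ and the vertices of $R$ with color $0$. An edge inside $I(w)$ would have colors $(1,0)$, and an edge avoids $I(w)$ exactly when it has colors $(0,1)$.

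For (ii), the endpoints of $e$ have different colors, so some edge of the path has endpoints of different colors. That edge must have colors $(0,1)$.
\end{proof}

\subsection{Witnesses as sequences of moves}

\begin{definition}[Move]
A \emph{move} is a tuple $\gamma=(\gamma_0,\dots,\gamma_n)$ of one of two kinds:
\begin{itemize}
\item a \emph{joint move} $(a,P_1(a),\dots,P_n(a))$, where $a\in\Sigma$;
\item a \emph{private move}, in which $\gamma_i\in\Sigma-\Sigma_i$ for one $i\ge1$ and all other components are $\epsilon$.
\end{itemize}
\end{definition}

There are at most $(n+1)|\Sigma|$ moves. We concatenate tuples componentwise.

\begin{lemma}
\label{lem_moves}
A tuple is matching if and only if it is a concatenation of zero or more moves.
\end{lemma}
\begin{proof}
Moves are matching, and concatenation preserves this property. For the converse, we use induction on the total length of a matching tuple $(\rho_0,\dots,\rho_n)$. Removing an initial move leaves a matching tuple, so it suffices to find such a move whenever some component is nonempty.

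If some $\rho_i$ with $i\ge1$ starts with a letter outside $\Sigma_i$, we remove a private move. Suppose none does. If $\rho_0=\epsilon$, then $P_i(\rho_i)=\epsilon$ for all $i$, and so all components are empty. If $\rho_0$ starts with $a$, then for each $i$ with $a\in\Sigma_i$ the word $P_i(\rho_i)$ starts with $a$, and hence so does $\rho_i$. We then remove the joint move of $a$.
\end{proof}

The next lemma is the product construction of~\cite{TR} with its redundant copies of the plant left out.

\begin{lemma}
\label{lem_plain}
The existence of a positive witness can be decided in time $O(|\Sigma|\,m(pm)^n)$, and that of a negative witness in time $O(|\Sigma|\,p\,m^{n+1})$. If a positive witness exists, there is one made of fewer than $m(pm)^n$ moves.
\end{lemma}
\begin{proof}
Moves act componentwise on $Q\times E^n$. By Lemma~\ref{lem_moves} and~(\ref{eq_Z}), positive witnesses are the labels of paths from $(q^0,e^0,\dots,e^0)$ to $F_K\times Z(\epsilon)^n$. This graph has at most $m(pm)^n$ vertices, each with $O(|\Sigma|)$ successors, which gives both claims about positive witnesses. For negative witnesses, search $E\times Q^n$ from $(e^0,q^0,\dots,q^0)$ for an element of $Z(\epsilon)\times F_K^n$.
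\end{proof}

For $p,m\le N$ this gives the exponent $2n+1$, and a search of all reachable states can do no better. To see this, let $|x|_a$ count the occurrences of $a$ in $x$, let $x$ range over $\{a,b\}^*$, and take
\[
K=\{x\# \mid |x|_a\equiv0 \pmod M\},\qquad
L=\{a,b\}^*\#\ \cup\ \{x\$ \mid |x|_b\equiv0\pmod M\}.
\]
Both languages have DFAs with $M+2$ states, whereas any DFA for $L-K$ must remember both residues. If no agent observes $a$ or $b$, at least $M^{2n+1}$ elements of $Q\times E^n$ are reachable.

\subsection{Covering by blocks}
\label{sec_blocks}

\begin{definition}[Block Family]
A \emph{block} is a subset of $E$. A \emph{$(b,d)$-family}, where $b,d\ge1$, is an indexed collection of at most $b$ blocks such that each edge lies in at most $d$ of them. A family \emph{covers} a word $w$ if for every $e\in Z(w)$ it has a block $B$ with $e\in B\subseteq Z(w)$.
\end{definition}

Informally, if $B\subseteq Z(w)$ and the rest of the input is $w$, then any state in $B$ is as good as any other. A family is stored by listing, for each edge, the indices of the blocks that contain it.

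The singletons form a $(pm,1)$-family that covers every word. We now construct much smaller random families. Put
\begin{equation}
\label{eq_us}
u=\min\{p,\ m,\ (pm)^{1/3}\},
\qquad
s=\frac{pm}{u}=\max\{p,\ m,\ (pm)^{2/3}\}.
\end{equation}
Note that $1\le u^2\le s$. Let $\alpha$ and $\beta$ be the powers of two with $m/u\le\alpha<2m/u$ and $p/u\le\beta<2p/u$. Choose two random functions
\[
g:Q\to\{0,\dots,\alpha-1\},\qquad h:R\to\{0,\dots,\beta-1\}
\]
independently of each other, each with uniformly distributed and pairwise independent values. For definiteness, we encode states by vectors of $\lambda=\lceil\log_2(p+m)\rceil$ bits and use the standard maps $v\mapsto Tv+v_0$ over $\mathrm{GF}(2)$, with a random Toeplitz matrix $T$ and a random vector $v_0$ (see~\cite[Chapter 3]{Vadhan}). Then $g$ and $h$ are determined by a uniformly random \emph{seed} $\omega\in\{0,1\}^{6\lambda}$.

The family $\B(\omega)$ has blocks of three types:
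\begin{enumerate}
\item for each $r\in R$ and $0\le\kappa<\alpha$, the set of edges $(q,r)$ at $r$ with $g(q)=\kappa$;
\item for each $q\in Q$ and $0\le\kappa<\beta$, the set of edges $(q,r)$ at $q$ with $h(r)=\kappa$;
\item for each pair $(q',r')\in Q\times R$ with $g(q')=h(r')=0$, the set
\[
\{(q,r)\in E\mid (q',r)\in E\text{ and }(q,r')\in E\}.
\]
\end{enumerate}
If there are more than $18u^2$ pairs as in item 3, we omit all blocks of type 3.

\begin{lemma}
\label{lem_cover}
For every seed $\omega$, $\B(\omega)$ is a $(22s,20u^2)$-family, and it can be built from $G$ in time $O(pmu^2+(p+m)\lambda^2)$. For every word $w$ and every $e\in Z(w)$, with probability at least $1/18$ over $\omega$ there is a block $B\in\B(\omega)$ with $e\in B\subseteq Z(w)$.
\end{lemma}
\begin{proof}
There are at most $p\alpha+m\beta+18u^2\le22s$ blocks. An edge lies in one block of type 1, one of type 2, and at most $18u^2$ of type 3. To build the family, tabulate $g$ and $h$, count their zeros, and test each edge against each block of type 3 using the adjacency matrix of $G$.

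Now let $e=(q,r)\in Z(w)$ and let $I=I(w)$ be as in Lemma~\ref{lem_graph}(i), so that $q,r\notin I$. We need a block containing $e$ all of whose edges avoid $I$. Let $X\subseteq Q$ be the set of neighbors of $r$ in $I$, and let $Y\subseteq R$ be the set of neighbors of $q$ in $I$. There are three cases.
\begin{itemize}
\item $|X|\le\alpha/2$. Since $q\notin X$, the probability that $g(q)\in g(X)$ is at most $|X|/\alpha\le1/2$. When $g(q)\notin g(X)$, the type 1 block for $r$ and $\kappa=g(q)$ contains $e$, and none of its edges has an endpoint in $X$. All its edges therefore avoid $I$.

\item $|Y|\le\beta/2$. The symmetric argument gives a suitable block of type 2 with probability at least $1/2$.

\item $|X|>\alpha/2$ and $|Y|>\beta/2$. Let $\xi$ be the number of $q'\in X$ with $g(q')=0$. Its mean is $\eta=|X|/\alpha>1/2$, and pairwise independence gives $\mathbb{E}[\xi^2]\le\eta+\eta^2$. By the Cauchy--Schwarz inequality,
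\[
\Pr[\xi>0]\ \ge\ \frac{\eta^2}{\eta+\eta^2}\ >\ \frac13 .
\]
The same holds for $Y$ and $h$. As $g$ and $h$ are independent, with probability at least $1/9$ there are $q'\in X$ and $r'\in Y$ with $g(q')=h(r')=0$. The expected number of pairs in item 3 is $pm/(\alpha\beta)\le u^2$, so by Markov's inequality type 3 is omitted with probability at most $1/18$. Hence, with probability at least $1/9-1/18=1/18$, the family has the block of some pair $(q',r')\in X\times Y$.

This block contains $e$, by the definitions of $X$ and $Y$. Each of its edges has one endpoint adjacent to $q'\in I$ and the other adjacent to $r'\in I$. Since $I$ is independent, neither endpoint is in $I$. \qedhere
\end{itemize}
\end{proof}

\section{Pruned search, computational complexity, hardness}

We now give a search for positive witnesses whose cost depends on the number of blocks in place of the number of edges. From it we derive the main theorem. We then compare OCT with the intersection problem for DFAs.

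\subsection{The pruned search}

Blocks need not be mapped into blocks by the transitions, so we do not treat them as states of a smaller automaton. We use them as keys of a table, and under each key we keep only a few genuine product states. A move is carried out one component at a time, and the table is consulted after each component. This avoids enumerating, for every stored state, all the combinations of blocks that contain its components. The last component needs no blocks, because Lemma~\ref{lem_graph}(ii) lets us keep a spanning forest there.

The search takes a list $\B_1,\dots,\B_k$ of $(b,d)$-families. (The case $k>1$ is needed only to remove randomness.) A \emph{key} is a tuple $(\mu,q,B_1,\dots,B_{n-1})$ with \emph{state} $q\in Q$, whose \emph{mode} $\mu$ has one of two forms:
\begin{itemize}
\item $\mu=\sigma\in\{1,\dots,k\}$. Then every $B_i$ is from $\B_\sigma$, and the key is called \emph{resting}.
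\item $\mu=(\sigma,\tau,\gamma,j)$, where $\sigma,\tau\in\{1,\dots,k\}$, $\gamma$ is a move, and $1\le j\le n$. Then $B_i$ is from $\B_\tau$ for $i<j$ and from $\B_\sigma$ for $i\ge j$. This mode says that component $j$ of $\gamma$ is to be applied next.
\end{itemize}
An \emph{entry} for this key is a tuple $(e_1,\dots,e_n)\in E^n$ with $e_i\in B_i$ for all $i<n$.

The table is initially empty. When an entry is \emph{offered} to a key, we consider the subgraph of $G$ formed by the last components of the entries already stored under that key. If this subgraph connects the endpoints of $e_n$, the entry is discarded. Otherwise it is stored.

The search begins by offering $(e^0,\dots,e^0)$ to every resting key with state $q^0$ whose blocks all contain $e^0$. Each stored entry $(e_1,\dots,e_n)$ is then expanded once, in any order, according to its key $(\mu,q,B_1,\dots,B_{n-1})$:
\begin{enumerate}
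\item[(R1)] If $\mu=\sigma$, then for every $\tau$ and every move $\gamma$, offer the same entry to
\[
((\sigma,\tau,\gamma,1),\ q\cdot\gamma_0,\ B_1,\dots,B_{n-1}).
\]
\item[(R2)] If $\mu=(\sigma,\tau,\gamma,j)$ with $j<n$, form a new entry by replacing $e_j$ with $e_j\cdot\gamma_j$. For every $B\in\B_\tau$ containing $e_j\cdot\gamma_j$, offer the new entry to
\[
((\sigma,\tau,\gamma,j+1),\ q,\ B_1,\dots,B_{j-1},B,B_{j+1},\dots,B_{n-1}).
\]
\item[(R3)] If $\mu=(\sigma,\tau,\gamma,n)$, offer $(e_1,\dots,e_{n-1},e_n\cdot\gamma_n)$ to $(\tau,q,B_1,\dots,B_{n-1})$.
\end{enumerate}
The search \emph{succeeds} if an entry in $Z(\epsilon)^n$ is stored under a resting key whose state is in $F_K$.

\begin{definition}[Served Witness]
Let a positive witness be written as a concatenation of moves $\gamma^1\cdots\gamma^\ell$. Its \emph{tails} are the words $w_i^t=\gamma_i^{t+1}\cdots\gamma_i^\ell$, for $1\le i\le n$ and $0\le t\le\ell$. The list $\B_1,\dots,\B_k$ \emph{serves} the witness if for each $t$ there is an index $\sigma_t$ such that $\B_{\sigma_t}$ covers all of $w_1^t,\dots,w_{n-1}^t$.
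\end{definition}

\begin{lemma}
\label{lem_correct}
If the search succeeds, then a positive witness exists. If the list serves some positive witness, then the search succeeds.
\end{lemma}
\begin{proof}
Trace an entry stored under a resting key with state $q$ back through the expansions that produced it. Between two consecutive resting keys, each component of a single move is applied exactly once. Hence there is a concatenation of moves $(\rho_0,\dots,\rho_n)$ with $q=q^0\cdot\rho_0$ and $e_i=e^0\cdot\rho_i$ for all $i$. If $q\in F_K$ and every $e_i\in Z(\epsilon)$, this tuple is a positive witness, by Lemma~\ref{lem_moves} and~(\ref{eq_Z}). This proves the first claim.

For the second, let $y=(y_1,\dots,y_n)$ be a tuple of words. Call a pair consisting of a key and an entry for it \emph{$y$-live} if $B_i\subseteq Z(y_i)$ for all $i<n$, and $e_n\in Z(y_n)$. In such a pair $e_i\in Z(y_i)$ for all $i\le n$. We first observe:
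\begin{equation}
\label{eq_live}
\text{if a $y$-live pair is offered, then some $y$-live pair with the same key is stored.}
\end{equation}
Indeed, suppose the offered entry is discarded. The endpoints of its last component are then joined by a path made of last components of entries stored under that key. By Lemma~\ref{lem_graph}(ii), one edge of the path is in $Z(y_n)$. The entry to which it belongs gives a $y$-live pair, since the other conditions concern only the key.

Fix a served witness $\gamma^1\cdots\gamma^\ell$ and indices $\sigma_0,\dots,\sigma_\ell$ as in the definition. Put $w^t=(w^t_1,\dots,w^t_n)$ and $q_t=q^0\cdot\gamma_0^1\cdots\gamma_0^t$. We show by induction on $t$ that a $w^t$-live pair with mode $\sigma_t$ and state $q_t$ is stored.

For $t=0$, each $w_i^0$ is in $L-K$, so $e^0\in Z(w_i^0)$. For $i<n$ the family $\B_{\sigma_0}$ has a block $B_i$ with $e^0\in B_i\subseteq Z(w_i^0)$. Thus one of the initial offers is $w^0$-live, and (\ref{eq_live}) applies.

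Suppose the statement holds for some $t<\ell$. Write $\sigma=\sigma_t$, $\tau=\sigma_{t+1}$, $\gamma=\gamma^{t+1}$, and
\[
y^j=(w_1^{t+1},\dots,w_{j-1}^{t+1},\ w_j^t,\dots,w_n^t),\qquad j=1,\dots,n.
\]
Since $y^1=w^t$, rule (R1) offers a $y^1$-live pair with mode $(\sigma,\tau,\gamma,1)$ and state $q_{t+1}$. Now assume that a $y^j$-live pair with mode $(\sigma,\tau,\gamma,j)$ and state $q_{t+1}$ is offered. By (\ref{eq_live}), such a pair is stored, and so it is expanded. Its entry has $e_j\in Z(w_j^t)=Z(\gamma_jw_j^{t+1})$, and therefore $e_j\cdot\gamma_j\in Z(w_j^{t+1})$ by~(\ref{eq_Z}).
\begin{itemize}
\item If $j<n$, then $\B_\tau$ has a block $B$ with $e_j\cdot\gamma_j\in B\subseteq Z(w_j^{t+1})$. With this block, (R2) offers a $y^{j+1}$-live pair with mode $(\sigma,\tau,\gamma,j+1)$ and state $q_{t+1}$.
\item If $j=n$, then (R3) offers a $w^{t+1}$-live pair with mode $\tau$ and state $q_{t+1}$.
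\end{itemize}
Applying this for $j=1,\dots,n$ in turn, and then (\ref{eq_live}) once more, completes the induction.

At $t=\ell$ all tails are empty and $q_\ell\in F_K$, so the search succeeds.
\end{proof}

\begin{lemma}
\label{lem_time}
Given $G$ and the families, the search takes time
\[
O\big(|\Sigma|\,k^2\,m\,(p+m)\,b^{n-1}\,d\,\log(p+m)\big).
\]
\end{lemma}
\begin{proof}
The last components stored under one key are distinct edges forming a forest in $G$, so each key holds fewer than $p+m$ entries. There are at most $kmb^{n-1}$ resting keys. Each receives at most one initial offer, and each of its entries makes $O(k|\Sigma|)$ offers. There are $O(k^2|\Sigma|mb^{n-1})$ other keys, and each of their entries makes at most $d$ offers.

We keep the table in an array indexed by keys, with blocks represented by their indices. Each key has a union--find structure on $Q\cup R$. With union by size, it is initialized in time $O(p+m)$ and handles an offer in time $O(\log(p+m))$. The bound follows.
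\end{proof}

\subsection{The computational complexity of OCT}

To remove randomness we use the hitting property of random walks on explicit constant-degree expanders, which goes back to Ajtai, Koml\'os and Szemer\'edi~\cite{AKS}. We need the following standard form; see~\cite[Chapter 4]{Vadhan}.

\begin{lemma}[Expander walks~\cite{AKS,Vadhan}]
\label{lem_walk}
There is an absolute integer constant $C$ with the following property. For all positive integers $\lambda$ and $z$ there is a map, computable in time polynomial in $\lambda+z$, that assigns to each string of $6\lambda+Cz$ bits a sequence of at most $Cz$ elements of $\{0,1\}^{6\lambda}$. For every $W\subseteq\{0,1\}^{6\lambda}$ of density at least $1/18$, the fraction of strings whose sequence has no element in $W$ is at most $2^{-z}$.
\end{lemma}

We can now state the main result. Recall from (\ref{eq_us}) that $s=\max\{p,m,(pm)^{2/3}\}$ and $u=pm/s$.

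\begin{theorem}
\label{thm_main}
There is an absolute constant $c$ such that the following holds for every fixed $n\ge1$. If $K\subseteq L$ are given by DFAs with $m$ and $p$ states, respectively, then OCT for $n$ agents can be decided
\begin{enumerate}
\item[(a)] deterministically, in time $O\big(|\Sigma|\,m\,(p+m)\,(pm)^{n-1}\log(p+m)\big)$;
\item[(b)] by a randomized algorithm, in time $O\big(|\Sigma|\,m\,(p+m)\,u^2\,s^{n-1}\log^{n+1}(p+m)\big)$, with no error if OCT holds and with error probability at most $1/(p+m)$ if it fails;
\item[(c)] deterministically, in time $O\big(|\Sigma|\,(p+m)^c\,s^n\big)$.
\end{enumerate}
For a fixed alphabet and $p,m\le N$, these bounds are $O(N^{2n}\log N)$, $O(N^{4n/3+2}\log^{n+1}N)$ and $O(N^{4n/3+c})$, respectively.
\end{theorem}
\begin{proof}
We first deal with negative witnesses. If $n=1$, swapping the two words turns a negative witness into a positive one, so no separate test is needed. If $n\ge2$, we use the test of Lemma~\ref{lem_plain}, which takes time $O(|\Sigma|pm^{n+1})$. This is within all three bounds: since $s\ge m$, $us=pm$ and $u\ge1$, each of
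\[
m(p+m)(pm)^{n-1},\qquad m(p+m)u^2s^{n-1},\qquad (p+m)^2s^n
\]
is at least $pm^{n+1}$. The time $O(|\Sigma|pm)$ for building $G$ is also within all three bounds.

It remains to look for positive witnesses, which we do with the pruned search. By Lemma~\ref{lem_correct}, it never reports a false violation, whatever families it is given.

\medskip\noindent
\underline{Part (a).}
Take $k=1$ and the family of singletons. It covers every word and so serves every positive witness. Lemma~\ref{lem_time} with $b=pm$ and $d=1$ gives the bound. For $n=1$ this also proves (b) and (c), so from now on let $n\ge2$.

\medskip\noindent
\underline{Part (b).}
Take $k=1$, and let $\B_1$ be the union of $\B(\omega_1),\dots,\B(\omega_\nu)$ for $\nu$ independent random seeds. By Lemma~\ref{lem_cover}, it is a $(22s\nu,20u^2\nu)$-family.

Suppose a positive witness exists. Before the seeds are drawn, fix one with fewer than $m(pm)^n$ moves, as Lemma~\ref{lem_plain} allows. It has at most $nm(pm)^n$ tails $w$, and each set $Z(w)$ has at most $pm$ edges. By Lemma~\ref{lem_cover} and a union bound, the probability that $\B_1$ fails to cover some tail is at most
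\[
n\,m\,(pm)^{n+1}\,(17/18)^\nu .
\]
This is at most $1/(p+m)$ for a suitable $\nu=O(\log(p+m))$. When all tails are covered, the witness is served and the search succeeds. Lemma~\ref{lem_time} gives the stated time, which also bounds the time $O(\nu pmu^2+\nu(p+m)\lambda^2)$ for building the family.

\medskip\noindent
\underline{Part (c).}
Apply Lemma~\ref{lem_walk} with $\lambda=\lceil\log_2(p+m)\rceil$ and $z=\lceil\log_2(2npm)\rceil$. For each string $\sigma$ of $6\lambda+Cz$ bits, let $\B_\sigma$ be the union of the families $\B(\omega)$ over the seeds $\omega$ in the sequence assigned to $\sigma$. This gives a list of
\[
k=2^{6\lambda+Cz}=O\big((p+m)^{6+2C}\big)
\]
families, each of them a $(22sCz,20u^2Cz)$-family.

Consider any $n-1$ words $w_1,\dots,w_{n-1}$. For each $i$ and each $e\in Z(w_i)$, let $W_{i,e}$ be the set of seeds $\omega$ for which $\B(\omega)$ has a block $B$ with $e\in B\subseteq Z(w_i)$. There are fewer than $npm$ such sets, and each has density at least $1/18$ by Lemma~\ref{lem_cover}. The fraction of strings $\sigma$ whose sequence misses one of them is therefore at most $npm\,2^{-z}\le1/2$. So some $\B_\sigma$ covers all $n-1$ words. It follows that the list serves every positive witness, and the search succeeds exactly when there is one.

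By Lemma~\ref{lem_time}, the search takes time
\[
O\big(|\Sigma|\,k^2\,m\,(p+m)\,u^2s^{n-1}\log^{n+1}(p+m)\big),
\]
and building the families takes no longer. We have $u^2\le s$ and, for fixed $n$, $\log^{n+1}(p+m)=O(p+m)$. Thus (c) holds with $c=15+4C$, which does not depend on $n$.

\medskip
The last sentence of the theorem follows from $s\le N^{4/3}$ and $u^2\le N^{4/3}$.
\end{proof}

In Theorem~\ref{thm_old} each further agent multiplies the running time by $pm$. In Theorem~\ref{thm_main}(c) the factor is $s$. We have made no attempt to keep $c$ small, so part (c) is of interest for large $n$. For small $n$, the table compares the explicit exponents of $N$, ignoring logarithmic factors.

\begin{center}
\begin{tabular}{l|c|cccccc}
 & exponent & $n=1$ & $n=2$ & $n=3$ & $n=4$ & $n=6$ & $n=9$\\ \hline
Theorem~\ref{thm_old} & $2n+3$ & 5 & 7 & 9 & 11 & 15 & 21\\
Lemma~\ref{lem_plain} & $2n+1$ & 3 & 5 & 7 & 9 & 13 & 19\\
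Theorem~\ref{thm_main}(a) & $2n$ & \textbf{2} & \textbf{4} & \textbf{6} & 8 & 12 & 18\\
Theorem~\ref{thm_main}(b) & $4n/3+2$ & 10/3 & 14/3 & \textbf{6} & \textbf{22/3} & \textbf{10} & \textbf{14}
\end{tabular}
\end{center}

As in~\cite{TR}, these bounds concern a plant and a specification given by separate automata. In the special case where $K$ is obtained by marking states of the plant, $G$ has at most $N$ edges, and the plain product already has at most $N^{n+1}$ states.

\subsection{Comparison of OCT with DFA intersection}

The \emph{DFA intersection problem} asks whether given DFAs accept a common word. It is PSPACE-complete when the number of automata is part of the input~\cite{Kozen}. We write $\mathcal{L}(M)$ for the language of a DFA $M$ and $|M|$ for its number of states.

\begin{theorem}
\label{thm_hard}
Let $n\ge2$, and let $M_0,\dots,M_n$ be DFAs over an alphabet $\Delta$. In polynomial time, and in linear time for fixed $n$, one can construct instances of OCT with $n$ agents and $|\Delta|+n$ letters such that:
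\begin{enumerate}
\item[(i)] in the first, $m=|M_0|+1$ and $p=2+\sum_{i=0}^n|M_i|$, and OCT fails iff $\bigcap_{i=0}^n\mathcal{L}(M_i)\neq\emptyset$;
\item[(ii)] in the second, $p=3$ and $m=3+\sum_{i=1}^n|M_i|$, and OCT fails iff $\bigcap_{i=1}^n\mathcal{L}(M_i)\neq\emptyset$.
\end{enumerate}
Deciding OCT is PSPACE-complete when $n$ is part of the input.
\end{theorem}
\begin{proof}
Let $\Sigma=\Delta\cup\{\#_1,\dots,\#_n\}$ with new letters $\#_i$, and let $\Sigma_i=\Sigma-\{\#_i\}$. Put
\[
U=\Delta^*\cup\bigcup_{i=1}^n\#_i\Delta^*,
\qquad
D=\bigcup_{i=1}^n\#_i\,\mathcal{L}(M_i).
\]
For (i), take $K=\mathcal{L}(M_0)$ and $L=K\cup D$. The DFA for $K$ is $M_0$ with a rejecting sink. The DFA for $L$ consists of a new initial state, copies of $M_0,\dots,M_n$, and a sink. For (ii), take $L=U$ and $K=U-D$. The DFA for $L$ has an initial state, a state accepting $\Delta^*$, and a sink. The DFA for $K$ has three such states and complemented copies of $M_1,\dots,M_n$.

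In both instances $L\subseteq U$ and $L-K=D$. The words of $L$ are of two kinds.
\begin{itemize}
\item A word $\#_iw$. For any $j\neq i$, it is the only word of $U$ whose projection under $P_j$ is $\#_iw$. So agent $j$ can tell.
\item A word $w\in\Delta^*$. It belongs to $K$. The only other word of $U$ with the same projection under $P_i$ is $\#_iw$. So agent $i$ cannot tell exactly when $w\in\mathcal{L}(M_i)$.
\end{itemize}
Hence OCT fails iff some word of $L\cap\Delta^*$ is accepted by all of $M_1,\dots,M_n$. This proves (i) and (ii).

For membership in PSPACE, guess a positive or negative witness one move at a time, keeping only the current element of $Q\times E^n$ or $E\times Q^n$. Savitch's theorem and the closure of PSPACE under complement finish the argument. Hardness follows from (i) and~\cite{Kozen}.
\end{proof}

By (i), for $n\ge2$, an exponent below $n+1$ for OCT would give a polynomial improvement over the product construction for the intersection of $n+1$ DFAs. Moreover, the intersection of $n$ DFAs can be placed entirely in the plant, by (i) with a one-state $M_0$, or entirely in the specification, by (ii). So if the base $s$ in Theorem~\ref{thm_main}(c) could be replaced by $\max\{p,m\}^{1-\delta}$ for some $\delta>0$, then the intersection problem for $n$ DFAs with $N$ states could be solved in time $N^{(1-\delta)n+O(1)}$. Our base equals $\max\{p,m\}$ whenever $p\ge m^2$ or $m\ge p^2$.

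\section{Related Work}

OCT was introduced in~\cite{TR}, and we are not aware of a later improvement on Theorem~\ref{thm_old}. Nearby observation problems can be undecidable. This is so for joint observability~\cite{Tripakis} and, as Yin has recently shown, for one-bit local decisions fused by exclusive-or~\cite{Yin}. For the related control condition of co-observability, Rudie and Willems~\cite{RW} gave a test based on a product, and Rohloff, Yoo and Lafortune~\cite{RYL} proved PSPACE-completeness for an unbounded number of agents. Theorem~\ref{thm_hard} is the analogue of the latter result for OCT and follows the same route through DFA intersection.

The pruned search combines several known ideas. Discarding a pair of states that is already connected by earlier pairs is the idea of the equivalence test of Hopcroft and Karp~\cite{HK}. It applies here because, when $K\subseteq L$, the language $L-K$ is also the symmetric difference. We use it in one component only, so by itself it does not change the cost of each further agent. Advancing the components of a product one at a time is used by Chistikov and Rino~\cite{CR} to reduce the number of transitions in intersections of nondeterministic automata. Here it serves to keep the cost of pruning states low. Keeping a few partial solutions that can be completed whenever a discarded one can is the method of representative families~\cite{Monien,FLPS}, and the hashing behind blocks of types 1 and 2 is in the style of color-coding~\cite{AYZ}.

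Lemma~\ref{lem_graph}(i) connects OCT to the edge versus stable set matrix of a bipartite graph, which Aprile, Faenza, Fiorini, Huynh and Macchia~\cite{AFFHM} study in their work on extended formulations. Our blocks are row sets of rectangles of that matrix. Their upper bound on extension complexity implies that, in a graph with $v$ vertices, $O(v^2/\log v)$ rectangles handle all independent sets at once. Lemma~\ref{lem_cover} gives a fractional cover of size $O(v^{4/3})$, which handles any given edge and independent set with constant probability. Lemma~\ref{lem_correct} is what makes this weaker guarantee sufficient. Naming a vertex of an independent set in order to exclude its neighbors goes back to Yannakakis~\cite{Yannakakis}, and blocks of type 3 can be seen as a two-sided version of the centered rectangles of~\cite{AFFHM}.

\section{Conclusions}

OCT can be verified without exploring the whole product of the plant and specification automata. For DFAs with at most $N$ states and a fixed number $n$ of agents, the exponent of $N$ falls from $2n+3$ to $4n/3+O(1)$ deterministically, and to $4n/3+2$, up to logarithmic factors, with one-sided error. The comparison with DFA intersection accounts for an exponent of $n+1$. Whether $n+O(1)$ can be reached when the two automata have comparable sizes remains open.

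\end{document}
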